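# OVERRELAXED LAGRANGIAN RELAXATION FOR LEAST-SQUARES AND ENTROPY PROGRAMS CONVERGES IN A RANGE THAT DEPENDS ONLY ON THE CONSTRAINT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Lagrangian relaxation method of Cottle and Duvall solves a linearly constrained program by enforcing one block of constraints at a time. Pang proved its convergence and left open that of the overrelaxed version, whose steps can worsen the dual objective. For weighted least-squares and entropy objectives, we show that there is a number $\bar\omega>1$, depending only on the constraint matrices, such that the method converges for all relaxation parameters in $[1,\bar\omega]$. The program must have a feasible point, which must be positive in the entropy case. Each block must be used infinitely often, and a nonunique multiplier is chosen nearest to the current one. For the constrained matrix problem and for matrix scaling, $\bar\omega$ thus depends only on the size of the matrix. The proof gives no numerical value for $\bar\omega$. We also show that for every $\omega\in(1,2)$ the method cycles on some feasible least-squares constrained matrix problem.

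AMS Subject Classifications: 90C20, 90C25, 65F10

Key Words: Convergence, Lagrangian relaxation, overrelaxation, quadratic programming, constrained matrix problem, matrix scaling.

## SIGNIFICANCE AND EXPLANATION

Overrelaxation is a common way to speed up methods that adjust a table to prescribed totals. Known guarantees either check the steps against a merit function or restrict the overrelaxation by an amount that vanishes as the data become ill-conditioned. We prove that, for least-squares and entropy adjustment of tables of a given size, a fixed amount of overrelaxation is safe however ill-conditioned the data are. For least squares, we also prove that no fixed amount is safe for all sizes.

## 1. INTRODUCTION

In Ref. 1, Pang showed that several dual iterative methods for a strictly convex quadratic program converge exactly when the program is feasible. One of them is the Lagrangian relaxation method of Cottle and Duvall (Ref. 2). Those authors had obtained better computational results by overrelaxing the multipliers. Section 5 of Ref. 1 leaves the convergence of that version open, because the descent property used throughout the analysis could not be established for it. The purpose of this paper is to answer the question without that property.

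Consider the program

$$\text{minimize } p(x)\quad\text{subject to}\quad Ax\ge b,\quad x\in X=\{x\in R^n: Fx\ge f\}.\tag{1}$$

Any of the rows may be designated as equalities. The objective is one of

$$\text{(Q)}\quad p(x)=\sum_j \frac{(x_j-a_j)^2}{2w_j},\qquad\qquad \text{(E)}\quad p(x)=\sum_j x_j\Big(\log\frac{x_j}{w_j}-1\Big),\quad x\ge0,$$

with $w_j>0$. We call such a program *consistent* if it has a feasible point, which in case (E) is required to be positive. A consistent program has a unique solution and has Lagrange multipliers (Ref. 10, Theorem 28.2).

Partition the rows of $A$ into blocks $A_\alpha$. Let $Y$ be the set of multiplier vectors $y=(y_\alpha)$ that are nonnegative in the inequality rows. Given $y^k\in Y$, choose a block $\alpha$ and let $x^k$ solve the subprogram

$$\text{minimize } p(x)-\sum_{\gamma\ne\alpha}(y^k_\gamma)^TA_\gamma x\quad\text{subject to}\quad A_\alpha x\ge b_\alpha,\quad x\in X.\tag{2}$$

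Obtain $\hat y^k$ from $y^k$ by replacing $y_\alpha^k$ with a multiplier vector for the constraints $A_\alpha x\ge b_\alpha$. If there are several, take the one nearest to $y^k_\alpha$. Then set

$$y^{k+1}=\Pi_Y\big(y^k+\omega_k(\hat y^k-y^k)\big),\tag{3}$$

where $\Pi_Y$ is the projection onto $Y$. The order of the blocks is *admissible* if each block is chosen infinitely often.

For $\omega_k=\omega>1$ the descent property is in fact false. Take case (Q) with $a=(1,0)$, $w=(1,W)$, $X=R^2_+$ and the single constraint $x_1+x_2=1$. From $y^0=-1$ we get $\hat y^0=0$ and $y^1=\omega-1$. The dual objective, written as a function to be minimized, changes by $\tfrac12[(1+W)(\omega-1)^2-1]$. This is positive for large $W$.

There are two main results. Theorem 2.1 characterizes the convergence of (3) for parameters in an interval $[1,\bar\omega]$ determined by $A$ and $F$ alone. Theorem 6.1 shows that no interval serves all constraint matrices, even for the problem that Cottle and Duvall considered.

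The closest earlier results are the following. Luo and Tseng (Ref. 3) proved convergence of the iterates for regular splittings, and Kiwiel (Ref. 4) treated dual relaxation in arbitrary order. Both analyses rely on improvement of the dual objective. For matrix scaling, (3) is the overrelaxed Sinkhorn method. Thibault et al. (Ref. 5) secure its convergence by adapting $\omega_k$ to a Lyapunov function. Lehmann et al. (Ref. 6) prove convergence for fixed $\omega<2/(1+\Lambda)$, where $\Lambda$ is the Birkhoff contraction ratio of the positive matrix being scaled. This bound tends to one with ill-conditioning, even for $2\times2$ matrices.

Our proof bounds the length of the trajectory. Bounds of this kind for projections in arbitrary order, with constants depending on the relative position of the subspaces, are due to Güntürk and Thao (Ref. 7). Bounds independent of diagonal weights are known for a single weighted projection (Ref. 8). The device of grouping weights into layers comes from Vavasis and Ye (Ref. 9).

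Throughout, $|\cdot|$ is the Euclidean norm, $u\cdot v$ is the inner product, $e_j$ is the $j$th unit vector and $s_+=\max(s,0)$. For positive sequences, $\lambda\gg\lambda'$ means $\lambda/\lambda'\to\infty$, and $\lambda\asymp\lambda'$ means that the ratio has a finite positive limit. We write $\lambda\gtrsim\lambda'$ if either holds.

## 2. THE CONVERGENCE THEOREM

The following is our main result.

**Theorem 2.1.** For any matrices $A$ and $F$ there are constants $\bar\omega>1$ and $C$, depending only on $A$ and $F$, with the following property. Let $p$ be of the form (Q) or (E). Let $b$, $f$ and the partition be arbitrary, and suppose that every subprogram (2) is consistent. Then these statements are equivalent:

(A) The program (1) is consistent.

(B) For every $y^0\in Y$, every admissible order and all $\omega_k\in[1,\bar\omega]$, the sequence $\{x^k\}$ converges to the solution of (1), and $\{y^k\}$ converges to a multiplier vector of (1).

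(C) For some such choice, $\{y^k\}$ converges.

When they hold, every sequence in (B) satisfies

$$\sum_k|y^{k+1}-y^k|\le C\,|y^0-y^*|$$

for every multiplier vector $y^*$ of (1).

The theorem rests on an inequality for paths that descend along finitely many directions but may also make arbitrary errors. We now set this up.

Fix $0\le m\le N$ and a finite set $G$ of unit vectors in $R^N$. Let $P:R^N\to R^m$ retain the first $m$ coordinates, which we call *nonlinear*. A *gradient map* is a map

$$\pi(t)=\sum_{j\le m}w_j\varphi'(t_j)e_j+c,\qquad t\in R^m,$$

with $w_j>0$ and $c\in R^N$. It is of class (Q) if $\varphi(s)=s^2/2$, and of class (E) if $\varphi(s)=e^s$.

A *path* for $\pi$ consists of a Lipschitz curve $t(s)\in R^m$ and a bounded measurable field $v(s)\in R^N$ on a compact interval. For almost every $s$ we require that either $v(s)=0$, or $v(s)$ is a positive multiple of an element of $G$ and

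$$v(s)\cdot\pi(t(s))<0.\tag{4}$$

The *length*, *error* and *resultant* of the path are

$$L=\int|v|,\qquad J=\int|t'-Pv|,\qquad V=\int v .$$

A vector $g$ is *null* if $Pg=0$ and $c\cdot g=0$. Let $Z$ be the span of the null elements of $G$.

**Theorem 2.2.** There is a constant $C_0$, depending only on $G$ and $m$, such that every path for every gradient map of class (Q) or (E) satisfies

$$L\le C_0\,\big(J+\operatorname{dist}(V,Z)\big).$$

An error is charged here only for its size, regardless of its effect on the objective. This is what allows us to dispense with descent. Theorem 2.2 is proved in Sections 3–5.

We shall use the following fact from Ref. 11. An *elementary vector* of a subspace is a nonzero member of minimal support, and there are finitely many up to scaling. Every member $h$ of the subspace is a sum of elementary vectors that *conform* to $h$. This means that each of their nonzero entries has the sign of the corresponding entry of $h$.

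**Proof of Theorem 2.1.** (A) ⟹ (B). Let $z$ be the multiplier vector for $Fx\ge f$. Put

$$u=(y,z),\qquad t(u)=A^Ty+F^Tz,\qquad Tu=(t(u),u).$$

Let $c=(a,-b,-f)$, with $a=0$ in case (E). The multipliers of (1) are the minimizers of

$$\theta(u)=\sum_jw_j\varphi(t_j(u))+c\cdot Tu$$

under the sign constraints on $u$. Those of (2) are the minimizers with the blocks $y_\gamma$, $\gamma\neq\alpha$, held fixed. In either case the primal solution is $x_j(u)=a_j+w_j\varphi'(t_j(u))$. The derivative of $\theta$ at $u$ along $h$ is $Th\cdot\pi(t(u))$. Take $m=n$, and let $G$ consist of the unit elementary vectors of the range of $T$.

Suppose that $u$ satisfies the sign constraints, and that $\hat u$ is obtained from $u$ by minimizing $\theta$ over some of the variables. Write $T(\hat u-u)=\sum_iTh^i$ with conforming elementary vectors. Each $\hat u-h^i$ is feasible in that minimization, so

$$Th^i\cdot\pi(t(\hat u))\le0.$$

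Discard the terms for which $Th^i$ is null, and traverse the others one after another, starting at $u$. Before the segment $h^i$ is completed, the difference between $t_j(\hat u)$ and the current $t_j$ has the strict sign of $t_j(h^i)$ whenever $t_j(h^i)\ne0$. Since $\varphi'$ is strictly increasing and $Th^i$ is not null, (4) holds on the segment. We thus obtain a path without error from $u$ to a point $\tilde u$ with $T(\hat u-\tilde u)\in Z$. The point $\tilde u$ lies coordinatewise between $u$ and $\hat u$, and it is again a minimizer.

Let $u^*=(y^*,z^*)$ minimize $\theta$, and set $u^0=(y^0,z^*)$. Given $u^k=(y^k,z^k)$, apply the construction to a minimizer for (2) whose $y$-part is $\hat y^k$. By the choice of the nearest multiplier, the resulting point has the form $\tilde u^k=(\hat y^k,z^{k+1})$. Put $u^{k+1}=(y^{k+1},z^{k+1})$ and $\varepsilon=\bar\omega-1$. As $\Pi_Y$ is nonexpansive,

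$$|u^{k+1}-\tilde u^k|\le\varepsilon|\hat y^k-y^k|\le\varepsilon|\tilde u^k-u^k|.\tag{5}$$

Traverse the segment from $\tilde u^k$ to $u^{k+1}$ with $v=0$. After any finite number of iterations, finish by applying the construction with $\hat u=u^*$.

By (5), the whole path satisfies

$$J\le\|T\|\varepsilon L,\qquad \operatorname{dist}(V,Z)\le\|T\|\big(|y^*-y^0|+\varepsilon L\big).$$

Choose $\varepsilon=\min\{1/2,\ 1/(4C_0\|T\|)\}$. Theorem 2.2 then gives $L\le2C_0\|T\|\,|y^*-y^0|$. Hence

$$\sum_k\big(|\tilde u^k-u^k|+|u^{k+1}-\tilde u^k|\big)\le3C_0\|T\|\,|y^*-y^0|.$$

In particular, $u^k$ and $\tilde u^k$ have a common limit. For each $\alpha$, the optimality conditions in the variables $(y_\alpha,z)$ hold at infinitely many $\tilde u^k$, and so they hold at the limit. The limit therefore minimizes $\theta$, and $x^k=x(\tilde u^k)$ tends to the solution of (1).

(B) ⟹ (C) is immediate.

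(C) ⟹ (A). Let $y^k\to\bar y$. Since $\hat y^k$ lies coordinatewise between $y^k$ and $y^{k+1}$, it also tends to $\bar y$. The minimizer of $p(x)-y^TAx$ over $X$ is continuous in $y$, so $x^k$ converges to the minimizer $\bar x$ for $\bar y$. By admissibility, $\bar x$ satisfies every block of constraints. In case (E), the set $X$ contains a positive point and $p$ has infinite slope at zero, so $\bar x>0$. ∎

**Remark.** The implication (A) ⟹ (B) uses (3) only through (5). It therefore holds for any choice of $y^{k+1}\in Y$ with $|y^{k+1}-\hat y^k|\le\varepsilon|\hat y^k-y^k|$. In particular, it covers inexact solution of the subprograms.

## 3. THE LOCALIZATION OF PATHS

Consider a sequence of gradient maps and paths, indexed by $\nu$, with the same class and the same $m$, $N$ and $G$. We usually suppress $\nu$, and we pass to subsequences freely. Call the sequence *bad* if $L>0$ and

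$$J/L\to0,\qquad V/L\to d,\qquad Pd=0,\qquad c^\nu\cdot d\ge0\ \text{ for all }\nu .$$

There are only finitely many possible spaces $Z$. If Theorem 2.2 failed, there would thus be a bad sequence with $d\in Z$. We prove by induction on $m$ that **there is no bad sequence, for any $N$ and $G$.** When we introduce new directions, we leave their normalization implicit.

For $m=0$, we may assume that the set $\{g\in G:c^\nu\cdot g<0\}$ is fixed. The vector $d$ lies in its convex hull, so $c^\nu\cdot d<0$ and the sequence is not bad. The same argument excludes, for any $m$, a bad sequence whose curves $t$ are constant.

From now on $m\ge1$, and the assertion is assumed for fewer nonlinear coordinates. In a bad sequence the endpoints of $t$ differ by $o(L)$. We may therefore close each curve by a segment on which $v=0$. The *diameter* of a path means that of its curve $t$.

We need two lemmas. The first says that nonlinear coordinates which stand still in the limit cannot drive the others uphill, however large their weights. The second reduces a bad sequence to one of small diameter.

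A sequence of paths on intervals $[0,\ell]$ is said to have the *limit* $U$ if $|v|\le1$, $L/\ell\to1$, $J/\ell\to0$ and

$$\ell^{-1}\int_0^{\sigma\ell}v\ \to\ U(\sigma)\quad\text{uniformly for }\sigma\in[0,1].$$

**Lemma 3.1.** Let a sequence of paths have the limit $U$. Let $I$ be a proper subset of $\{1,\dots,m\}$ with $U_j\equiv0$ for $j\in I$. Suppose that

$$\pi(t(\sigma\ell))=\sum_{j\in I}w_j\varphi'(t_j(\sigma\ell))e_j+\tilde c^{\,\nu}+\lambda^\nu r^\nu(\sigma),$$

where $\lambda^\nu>0$ and $\tilde c^{\,\nu}\cdot U(1)=0$. Suppose also that $r^\nu\to\nabla\xi(U)$ uniformly, for a convex $C^2$ function $\xi$ on $R^N$. Then $\xi(U(1))\le\xi(0)$. If equality holds, then $U'\cdot\nabla^2\xi(U)U'=0$ almost everywhere.

**Proof.** Where $v\neq0$, put $g=v/|v|$ and $q=\min\{1,-g\cdot\pi/\lambda\}>0$. Fix $\delta>0$, and let $\gamma$ be the largest multiple of $\delta$ strictly below $g\cdot r+q$. The vectors $(g,\gamma)$ range over a finite set independent of $\nu$.

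The curve $t_I$ and the field $(v,|v|\gamma)$ form a path for the gradient map with nonlinear coordinates $I$ and constant vector $(\tilde c,\lambda)$. If $\int_0^1|v|\gamma\,d\sigma$ had a positive limit along a subsequence, these paths would give a bad sequence. The induction hypothesis rules this out. Also $\int_0^1v\cdot r\,d\sigma\to\xi(U(1))-\xi(0)$, because $v$ converges weakly to $U'$. Letting $\delta\to0$, we obtain

$$\xi(U(1))-\xi(0)+\limsup_\nu\int_0^1|v|q\,d\sigma\le0 .$$

This proves the inequality. It also shows that equality forces $\int|v|q\,d\sigma\to0$.

Assume equality, and let $\sigma_0\in(0,1)$ be a point where $U$ is differentiable. Put

$$u=U'(\sigma_0),\qquad r_0=\nabla\xi(U(\sigma_0)),\qquad z=\nabla^2\xi(U(\sigma_0))u .$$

Suppose that $u\cdot z>0$, and now take $\delta=u\cdot z/4$. Let $T_1=[\sigma_0,\sigma_0+\rho h]$ and $T_2=T_1+h$. For a small fixed $\rho>0$, all small $h$, and $\nu$ large depending on $h$,

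$$|r-r_0|\le\delta h/2\ \text{ on }T_1,\qquad|r-r_0-hz|\le\delta h/2\ \text{ on }T_2 .$$

Consider the gradient map with nonlinear coordinates $I$ and constant vector $(\tilde c+\lambda r_0,\lambda h)$. We form a path for it in three parts.

- Run through $T_2$ with the field $(v,\ v\cdot z-\delta|v|)$. The left side of (4) is at most $|v|(g\cdot\pi-\lambda\delta h/2)<0$.
- Join the value of $t_I$ at the end of $T_2$ to its value at the end of $T_1$, with zero field. Since $U_I\equiv0$, this causes an error $o(\ell)$ as $\nu\to\infty$.
- Run backward through $T_1$, with the field $(-v,\ -\delta|v|)$ where $q<\delta h/2$ and with zero field elsewhere. Where the field is nonzero, the left side of (4) is at most $\lambda|v|(q-\delta h/2)<0$. The suppressed field has length $o(\ell)$, because $\int|v|q\,d\sigma\to0$.

The directions used form a finite set independent of $h$ and $\nu$. Let $h\to0$, and let $\nu\to\infty$ sufficiently fast. The lengths are of order $h\ell$ and the errors are $o(h\ell)$. The resultants are

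$$\rho h\ell\,\big[(0,\ u\cdot z-2\delta)+o(1)\big].$$

This gives a bad sequence with fewer than $m$ nonlinear coordinates, a contradiction. ∎

A sequence of class (Q) is *layered* if $\{1,\dots,m\}$ is divided into fixed consecutive sets, the *layers*, with the following properties. The weights within a layer $K$ all equal one number $w_K$, and $w_K\gg w_{K'}$ when $K$ precedes $K'$.

**Lemma 3.2.** Let a bad sequence with closed curves be given. In class (Q), assume that it is layered, and choose arbitrary points $t^{*\nu}\in R^m$. Then a subsequence of the gradient maps admits a bad sequence with the same $G$, whose curves lie on the given curves, and whose diameters are

- $o(1)$ in class (E);
- $o(|t^0-t^*|)$ in class (Q), where $t^0$ is the initial point of the new curve.

**Proof.** *Windows.* In class (Q), translate so that $t^*=0$. This does not change $c\cdot d$. Choose $\epsilon=\epsilon^\nu>0$ so small that the integral of $|v|$ over $\{0<|t|\le3\epsilon\}$ is $o(L)$, and set $v=0$ on that set.

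In both classes, change the parameter, scaling $v$ accordingly, so that $|v|+|t'-Pv|=1$. Repeat the path periodically and cut it into consecutive *windows*. A window starting at the point $t^0$ has duration $\ell=1$ in class (E), and $\ell=|t^0|+\epsilon$ in class (Q).

It suffices to find a bad sequence of windows with diameter $o(\ell)$. This is clear in class (E), and in class (Q) when $|t^0|>\epsilon$. On a window with $|t^0|\le\epsilon$, the field vanishes unless $t=0$. Replacing $t$ by the constant $0$ then does not increase the error, so such windows cannot form a bad sequence. We argue by contradiction and assume:

$$\text{no sequence of windows with diameter } o(\ell) \text{ is bad.}\tag{6}$$

*Levels.* Along a subsequence we can write

$$c^\nu=\sum_{i=1}^{i_0}\beta_i^\nu c^i,\qquad\beta_1\gg\dots\gg\beta_{i_0}>0,$$

with fixed orthonormal vectors $c^i$. To see this, take $c^1=\lim c^\nu/|c^\nu|$, subtract the component along $c^1$, and repeat. Put $\beta_{i_0+1}=0$, and regard every positive sequence as $\gg0$.

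We call $\beta_i$ the *level* of $c^i$. On a window, the level of the nonlinear coordinate $j$ is $\lambda_j=w_j\ell$ in class (Q), and $\lambda_j=w_je^{t^0_j}$ in class (E). We refer to the nonlinear coordinates and the vectors $c^i$ together as *terms*.

*A random window.* Take enough consecutive windows to cover at least $\nu$ periods. Select one of them with probability proportional to its duration, and record:

- its relative error $J/\ell$;
- the curve $\sigma\mapsto\ell^{-1}\int_0^{\sigma\ell}v$;
- all ratios of levels, as elements of $[0,\infty]$;
- in class (Q), the vector $t^0/\ell$.

These records lie in a compact metric space, so their laws converge along a subsequence. By Skorokhod's theorem (Ref. 12, Theorem 6.7), we may define the random windows on one probability space so that the records converge almost surely. The expected relative error tends to zero. Hence the windows almost surely have a limit $U$, and $\mathbf E\,U(1)=d$. In class (Q), put $\eta=\lim t^0/\ell$.

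Let $\Delta$ denote the increment over a window or over its limit. If the functions $\Phi^\nu$ on $R^m$ have a common Lipschitz constant, their increments telescope, and

$$\mathbf E\,[\Delta\Phi^\nu(t)/\ell]\to0.\tag{7}$$

*The inequality at one level.* Call coordinate $j$ *idle* if $U_j\equiv0$, and call $c^i$ idle if $c^i\cdot U(1)=0$. Given one of the levels $\lambda$, define

$$S(z)=\sum_{\lambda_j\asymp\lambda}\Big(\lim\frac{\lambda_j}\lambda\Big)\xi_j(z_j),$$

where $\xi_j(s)=(\eta_j+s)^2/2$ in class (Q) and $\xi_j(s)=e^s$ in class (E). If some $\beta_i\asymp\lambda$, put $\xi(z)=S(z)+(\lim\beta_i/\lambda)\,c^i\cdot z$. Otherwise put $\xi=S$. We claim:

(∗) *If all terms of level $\gg\lambda$ are idle, then $\Delta\xi(U)\le0$. Equality holds only if all terms of level $\asymp\lambda$ are idle.*

Let $I=\{j:\lambda_j\gg\lambda\}$. If $I$ is a proper subset of $\{1,\dots,m\}$, apply Lemma 3.1 with $\tilde c=\sum_{\beta_i\gg\lambda}\beta_ic^i$. In the case of equality, the coordinates occurring in $S$ are idle, and then so is the linear term of $\xi$.

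If $I=\{1,\dots,m\}$, then $PU\equiv0$ and $\lambda=\beta_i$ for some $i$. The inequality $c^i\cdot U(1)>0$ would give $c^\nu\cdot U(1)>0$ for large $\nu$, contrary to (6). This proves (∗).

We now show, for $i=1,\dots,i_0+1$ in turn, that almost surely all terms of level $\gtrsim\beta_i$ are idle. Assume this for the preceding values of $i$.

*Step 1: levels $\gg\beta_i$.* Let $\lambda_{(k)}$ be the $k$th largest of the $\lambda_j$, and let $\Omega_k$ be the event $\lambda_{(k)}\gg\beta_i$. We prove by induction on $k$ that, almost surely on $\Omega_k$, all terms of level $\gtrsim\lambda_{(k)}$ are idle. The two induction hypotheses already cover the terms of level $\gg\lambda_{(k)}$.

In class (Q), let $K$ be the layer containing $k$, and put

$$\Phi=|t_K|,\qquad\Phi_M=\max\{\Phi,\ M\beta_i/w_K\}.$$

In class (E), let $\Phi$ be the logarithm of the sum of the $m-k+1$ smallest numbers $w_je^{t_j}$, and put

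$$\Phi_M=\max\{\Phi,\ \log(M\beta_i)\}.$$

These functions are 1-Lipschitz. On $\Omega_k$, the quotients $\Delta\Phi_M/\ell$ and $\Delta\Phi/\ell$ have the same limit. Where $\lim\lambda_{(k)}/\beta_i<M/(3m)$, the function $\Phi_M$ is eventually constant on the window. The remaining event has probability tending to zero as $M\to\infty$. Thus (7) gives

$$\mathbf E\,\big[\mathbf 1_{\Omega_k}\lim\Delta\Phi/\ell\big]=0.\tag{8}$$

Consider an outcome in $\Omega_k$. If $\lambda_{(k)}\asymp\lambda_{(k-1)}$ or $\lambda_{(k)}\gtrsim\beta_{i-1}$, the desired conclusion is already known, and the limit in (8) is zero. (These alternatives are absent when $k=1$ and when $i=1$, respectively.) Otherwise, apply (∗) with $\lambda=\lambda_{(k)}$. Here $\xi=S$, and the limit in (8) has the sign of $\Delta S\le0$. By (8), $\Delta S=0$ for almost all such outcomes. The equality case of (∗) completes the step.

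*Step 2: the level $\beta_i$, for $i\le i_0$.* By Step 1, we may apply (∗) with $\lambda=\beta_i$. Thus, almost surely,

$$\Delta S+c^i\cdot U(1)\le0.\tag{9}$$

In particular $\Delta S\le1$. The vectors $c^1,\dots,c^{i-1}$ are idle, so they are orthogonal to $d$. Since $c^\nu\cdot d\ge0$, we get $\mathbf E[c^i\cdot U(1)]=c^i\cdot d\ge0$. It remains to prove $\mathbf E\,\Delta S\ge0$, which forces equality in (9).

Fix $M\ge1$. In class (Q), apply (7) to

$$\sum_K\min\Big\{\frac{w_K|t_K|^2}{2\beta_i},\ \frac{M\beta_i}{w_K}\Big\}.$$

Each summand has Lipschitz constant $\sqrt{2M}$. A layer of level $\gg\beta_i$ is idle and contributes nothing in the limit. The summand of a layer of lower order than $\beta_i$ is $o(\ell)$. At most one layer has $\kappa=\lim w_K\ell/\beta_i\in(0,\infty)$. Hence

$$\mathbf E\,\Delta\min\{S,M/\kappa\}=0,$$

where the integrand is zero if there is no such layer.

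In class (E), apply (7) to

$$\min\Big\{M,\ \sum_j\chi(w_je^{t_j}/\beta_i)\Big\},\qquad \chi(s)=\min\big\{s,\ M,\ (M+\log(M'/s))_+\big\}.$$

Its Lipschitz constant is at most $mM$, independently of $M'$. It converges to $\min\{S,M\}$ on the window whenever all finite limits of the ratios $\lambda_j/\beta_i$ are below $M'/3$. Letting $M'\to\infty$ gives

$$\mathbf E\,\Delta\min\{S,M\}=0.$$

In either class, the truncated increment lies between $0$ and $\Delta S$. It is therefore at most $1$, and it tends to $\Delta S$ as $M\to\infty$. Fatou's lemma gives $\mathbf E\,\Delta S\ge0$, as required.

We conclude that almost surely every term is idle. Then $PU\equiv0$ and $c^\nu\cdot U(1)=0$, which contradicts (6). ∎

## 4. THE QUADRATIC CASE

We complete the induction for class (Q). The idea is to localize a bad sequence until one nonlinear coordinate can be removed.

**Proof of Theorem 2.2 for class (Q).** Suppose that a bad sequence exists. We first make it layered. Order the weights decreasingly, let their ratios converge, and group comparable weights into layers. For $j\in K$, let $w_K$ be the first weight of $K$ and put $\rho_j=\lim(w_j/w_K)^{1/2}$. Replace

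$$v_j,\quad c_j,\quad t_j,\quad w_j\qquad\text{by}\qquad\rho_jv_j,\quad \frac{c_j}{\rho_j},\quad \frac{w_j}{w_K\rho_j}t_j,\quad w_K .$$

This changes $G$ by a fixed linear map and leaves $v\cdot\pi$ unchanged. The error remains $o(L)$. We keep the resulting $G$ and layers fixed.

Next we close $G$ under elimination. Put $G_1=G$, and for $j=1,\dots,m$ define

$$H_j=\{g/g_j:g\in G_j,\ g_j\ne0\},\qquad G_{j+1}=\{g\in G_j:g_j=0\}\cup\{h-h':h,h'\in H_j\}.$$

The first nonzero entry of a vector $h\in H_j$ is $h_j=1$. Hence the affine function

$$\delta_h(t)=h\cdot\pi(t)/w_j$$

has a Lipschitz constant bounded independently of $\nu$. Its linear part converges to $h_K$, the restriction of $h$ to the layer $K$ containing $j$.

Let $R$ be the diameter of the path, which is positive for large $\nu$. Call $h$ *remote* if $|\delta_h|/R\to\infty$ at the initial point of the curve. Equivalently, this holds uniformly on the convex hull of the curve. Among the bad sequences with our $G$ and layers, choose one with the largest number of remote vectors, and close its curves.

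Suppose that, for each layer $K$, the restrictions $h_K$ of the nonremote vectors in $\bigcup_{j\in K}H_j$ span $R^K$. Then, for large $\nu$ and all $t,\bar t\in R^m$,

$$|t-\bar t|\le C\max_{h\text{ nonremote}}|\delta_h(t)-\delta_h(\bar t)|.$$

Let $t^*$ minimize $D(t)=\max_{h\text{ nonremote}}|\delta_h(t)|$. It follows that $|t-t^*|\le2C\,D(t)$ for all $t$. Lemma 3.2 now gives a bad sequence for which, along a subsequence, a further vector is remote. The previously remote vectors remain so. This contradicts our choice.

There are therefore a layer $K$ and a unit vector $e$ supported on $K$ such that

$$h\cdot e=0\quad\text{for all nonremote }h\in H_j,\ j\in K.\tag{10}$$

We shall remove the coordinate $e\cdot t$. Choose $\lambda\gg w_KR$ such that $|h\cdot\pi|\gg\lambda$ on the curve for all remote $h\in H_j$, $j\in K$. Fix $B\ge1$ such that every nonzero entry of a vector in any $G_j$ has modulus at least $3/B$.

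We construct a map $\zeta(t)\in R^N$ with the following properties, for large $\nu$ and with constants $C$ independent of $\nu$:

(i) $\zeta_K=e_K$, and all entries after $K$ vanish.

(ii) $|\zeta|\le C$, and for $j\le m$ the entry $\zeta_j$ has Lipschitz constant at most $Cw_j/\lambda$.

(iii) If $t$ is on the curve, $h\in H_j$ and $|h\cdot\pi(t)|\le B^j\lambda$, then $h\cdot\zeta(t)=0$.

For $j$ in or after $K$, property (iii) follows from (i) and (10). We define the entries before $K$ in decreasing order of $j$. For a pair $(t,h)$ as in (iii), the required value of $\zeta_j(t)$ is

$$b_h(t)=-\sum_{i>j}h_i\zeta_i(t).$$

Each $b_h$ is bounded and has Lipschitz constant at most $Cw_j/\lambda$. We claim that any two such pairs $(t,h)$ and $(\bar t,h')$ satisfy

$$|b_h(t)-b_{h'}(\bar t)|\le C(w_j/\lambda)\,|t-\bar t|.\tag{11}$$

By boundedness, it suffices to consider $|t-\bar t|$ below a small fixed multiple of $\lambda/w_j$. In that case $|(h-h')\cdot\pi(t)|\le3B^j\lambda$. If $P(h-h')=0$, then $b_h=b_{h'}$. Otherwise $h-h'=\mu h''$, with $h''\in H_i$ for some $i>j$ and with $|\mu|\ge3/B$. Then $|h''\cdot\pi(t)|\le B^i\lambda$, so (iii) for the index $i$ gives $b_h(t)=b_{h'}(t)$. In both cases (11) follows.

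The prescribed values thus define a bounded Lipschitz function on a subset of $R^m$. Extend it to $R^m$ with the same bounds, taking zero if the subset is empty. This completes the construction.

Now put $\rho(s)=e\cdot(t(s)-t^0)$, where $t^0$ is the initial point, and define

$$\hat t_j=t_j-\frac{w_K}{w_j}\,\rho\,\zeta_j(t),\qquad j\le m.$$

Then $|\rho|\le R$ and $\pi(\hat t)=\pi(t)-w_K\rho\,\zeta(t)$.

We check that $(\hat t,v)$ satisfies (4). If $g\in G$ has $Pg=0$, then $g\cdot\zeta=0$. Otherwise $g$ is a fixed multiple of some $h\in H_j$. If $|h\cdot\pi(t)|\le\lambda$, then $h\cdot\zeta(t)=0$ by (iii). If not, the correction is $O(w_KR)=o(\lambda)$ and cannot change the sign of $h\cdot\pi$.

For $j$ before $K$, property (ii) gives

$$\int|\hat t_j'-t_j'|\le C\Big(\frac{w_K}{w_j}+\frac{w_KR}{\lambda}\Big)\int|t'|=o(L).$$

The coordinates after $K$ are unchanged, and so is the part of $t_K$ orthogonal to $e$. The remaining coordinate $e\cdot\hat t$ is constant.

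Since the weights on $K$ are equal, we may rotate within $K$ so that $e$ becomes a coordinate vector. We then drop that nonlinear coordinate and add the constant $w_K(e\cdot t^0)e$ to $c$. As $Pd=0$, this does not alter $c\cdot d$. The result is a bad sequence with $m-1$ nonlinear coordinates, contrary to the induction hypothesis. ∎

## 5. THE ENTROPY CASE

Because the quadratic result is uniform in the weights, the entropy case follows from it by localization.

**Proof of Theorem 2.2 for class (E).** If a bad sequence exists, Lemma 3.2 provides one whose diameters tend to zero. With $t^0$ the initial point, put

$$\hat t_j=e^{t_j-t_j^0},\qquad\hat w_j=w_je^{t^0_j}.$$

Then $\hat w_j\hat t_j=w_je^{t_j}$. So $(\hat t,v)$ is a path for the gradient map of class (Q) with weights $\hat w$ and the same $c$. Moreover $\hat t_j'=(1+o(1))t_j'$ uniformly, so its error is $o(L)$. This is a bad sequence of class (Q), which Section 4 has excluded. ∎

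## 6. APPLICATIONS TO QUADRATIC PROGRAMS AND MATRIX PROBLEMS

We first return to the program of Ref. 1. If $D=R^TR$ with $R$ nonsingular, the substitution $\tilde x=Rx$ gives an objective of the form (Q) and leaves the multipliers unchanged. Theorem 2.1 therefore yields the overrelaxed form of Theorem 5.1 in Ref. 1.

**Corollary 6.1.** Let $p(x)=\frac12x^TDx+c^Tx$ with $D$ symmetric positive definite. There is an $\bar\omega>1$, depending only on $D$, $A$ and $F$, with the following property. If the subprograms (2) are feasible, then (B) holds if and only if (1) is feasible. For diagonal $D$, the number $\bar\omega$ may be taken independent of $D$.

The *constrained matrix problem* asks for a nonnegative matrix with prescribed row and column sums that minimizes (Q). The two blocks are the row sums and the column sums. The set $X$ expresses nonnegativity and any further bounds on the entries.

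With the objective (E), the same two blocks give the problem of scaling a nonnegative matrix $W$ to positive row sums $r$ and column sums $s$. The variables are the entries in the support of $W$. In terms of the exponentials $u$, $v$ of the multipliers, (3) becomes

$$u_i\leftarrow u_i^{1-\omega}\big(r_i/(Wv)_i\big)^{\omega},\qquad v_j\leftarrow v_j^{1-\omega}\big(s_j/(W^Tu)_j\big)^{\omega}.\tag{12}$$

For matrices of a given size, only finitely many pairs $(A,F)$ occur in these problems. We obtain the following.

**Corollary 6.2.** For every $n$ there is an $\omega_n>1$ such that, for $\omega\in[1,\omega_n]$ and matrices with at most $n$ rows and $n$ columns:

(i) the method (3) converges from every starting point on every feasible constrained matrix problem;

(ii) the iteration (12) converges from every positive starting point to a scaling of $W$, whenever $W$ has a positive diagonal scaling with the prescribed sums.

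In entropic optimal transport, the range in (ii) is thus independent of the costs, the marginals and the regularization parameter. The same argument applies to proportional fitting of multiway tables of a given format.

Our last result shows that the dependence on $n$ in (i) cannot be removed.

**Theorem 6.1.** Let $\omega\in(1,2)$ and $\mu=(2-\omega)/\omega$. Let $r\ge1$ be an integer with $\mu^r<\omega-1$. Then there is a constrained matrix problem of order $2r+2$, with a positive feasible matrix, on which the following happens. From a suitable starting point, the method (3) with parameter $\omega$, alternating between rows and columns, is periodic, and $\{x^k\}$ does not converge.

**Proof.** Take $X$ to be the nonnegative orthant. An entry of the solution of (2) then has the form $w(t-\tau)_+$, where $t$ is the sum of its row and column multipliers. We may prescribe $w>0$ and $\tau$ separately for each entry.

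Choose $\rho\in(\mu,1)$ with $\rho^r<\omega-1$. Index the lines of the matrix by pairs $(k,i)$, with $0\le k\le r$ and $i$ taken modulo 4. The line is a row if $i$ is even and a column if $i$ is odd. Every entry lies in a unique pair of lines of the form $(k,i)$, $(k',i+1)$. We say that it has *type* $(k,k')$, and we prescribe it as follows.

| Type | Entry |
|---|---|
| $(k,k+1)$, $0\le k<r$ | $w_k(t+3)_+$ |
| $(0,0)$ | $w'(t-1)_+$ |
| $(r,0)$ | $w''(t-\mu-\rho^r)_+$ |
| any other | $(t-3)_+$ |

We seek an orbit on which the multiplier of $(k,i)$ rises from $-\rho^k$ to $\rho^k$ at the steps congruent to $i$ modulo 4, and falls back two steps later. Since $\omega(1+\mu)=2$, the unrelaxed multiplier must be $\mu\rho^k$ at a rise and $-\mu\rho^k$ at a fall.

Evaluate the entries at these unrelaxed multipliers. An entry of type $(k,k')$ has

$$t=\mu\rho^k-\rho^{k'}\ \text{ at the rise of its first line},\qquad t=\mu\rho^{k'}+\rho^k\ \text{ at the rise of its second line}.$$

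At the falls, $t$ takes the opposite values. The sum of line $(k,i)$ at its rise, minus its sum at its fall, is therefore

$$\begin{aligned}
&w'\mu-2w_0(\rho-\mu)&&\text{if }k=0,\\
&2w_{k-1}\rho^{k-1}(1+\mu\rho)-2w_k\rho^k(\rho-\mu)&&\text{if }0<k<r,\\
&2w_{r-1}\rho^{r-1}(1+\mu\rho)-w''(1+\mu)(\omega-1-\rho^r)&&\text{if }k=r .
\end{aligned}$$

In the last expression we used $1-\mu=(1+\mu)(\omega-1)$. Starting from $w_0=1$, we can choose positive weights that make all these differences vanish.

Prescribe the resulting common value as the sum of the line. It is positive, so the line equation has exactly one root, namely the required unrelaxed multiplier. The proposed orbit is thus generated by (3).

The prescribed sum depends only on $k$, and each $k$ belongs to two rows and two columns. The row and column totals therefore agree, so a positive feasible matrix exists. Finally, an entry of type $(0,0)$ takes each of the values $0$ and $w'\mu$ infinitely often. ∎

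Taking $r=1$ shows that the method can fail on $4\times4$ matrices for every $\omega\in(\sqrt2,2)$. In general $\mu\le e^{-2(\omega-1)}$, so the theorem applies with $\omega=1+(\log r)/(2r)$ whenever $r\ge8$. Hence the supremum $\omega_n^*$ of the values permissible in Corollary 6.2(i) satisfies

$$1<\omega_n^*\le1+O\Big(\frac{\log n}{n}\Big).$$

The first inequality was obtained by compactness, and we have no explicit lower bound for $\omega_n^*-1$. Whether it is at least an inverse power of $n$ is left as an open question.
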